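# AN INEQUALITY FOR EMPIRICAL DISTRIBUTIONS AT ALL PROBABILITY LEVELS AND ALL SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao (1985) bounded the uniform deviation of an empirical distribution over a V-C class of sets of probability at most δ, for one δ and one sample size. We treat all probability levels and all sample sizes together, for i.i.d. observations and countable classes of V-C dimension at most d whose members have probability at most 1/2. Each dyadic range of probabilities and of sample sizes receives an arbitrary significance threshold. We determine, up to a factor $C^d$, the worst-case probability that some threshold is crossed. The worst case is taken over the class, the distribution and the initial sample size. Ranges of sample sizes contribute through their sum, but ranges of probabilities contribute only through their maximum.

## 1. INTRODUCTION

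**The result.** Let $X_1,X_2,\ldots$ be i.i.d. with law $\mu$ on a measurable space $\Omega$, and let $\mu_n$ be the empirical distribution of the first $n$ observations. Throughout, $\mathcal A$ is a countable class of measurable sets of V-C dimension at most $d$, where $d\ge1$, and $0<\mu(A)\le 1/2$ for all $A\in\mathcal A$. Null sets may be discarded, and larger sets can be treated through their complements. The letters $C,c$ denote positive absolute constants, which may change from line to line.

We measure the deviation on $A$ by its exact significance level
$$p_n(A)=\min\{P(\beta\ge k),\,P(\beta\le k)\}\Big|_{k=n\mu_n(A)},\qquad \beta\sim{\rm Bin}(n,\mu(A)).$$
Any binomial tail bound converts this into a deviation. For example, by Bernstein's inequality,
$$p_n(A)>e^{-h}\quad\Longrightarrow\quad|\mu_n(A)-\mu(A)|\le\sqrt{2\mu(A)h/n}+h/(3n).\tag{1}$$
For $j\ge1$, call $\mathcal A_j=\{A\in\mathcal A:2^{-j-1}<\mu(A)\le2^{-j}\}$ the $j$-th *level*, and put
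$$E_j(n,h)=\{p_n(A)\le e^{-h}\text{ for some }A\in\mathcal A_j\},\qquad E_j^*(n,h)=\bigcup_{n\le m<2n}E_j(m,h).$$

**Theorem 1.** *There are weights $w_j\ge0$, depending only on $\mathcal A$, $\mu$ and $d$, with $\sum_jw_j\le1$, such that for all $n,j\ge1$ and $h\ge0$*
$$P(E_j(n,h))\le w_j\,(C2^j)^d\,(j+h/d)^d\,e^{-h},\tag{2}$$
$$P(E^*_j(n,h))\le w_j\,(C2^j)^d\,(j+h/d)^{d+1}e^{-h}.\tag{3}$$

The main point is that the weights are summable. A class can be extremal at any given level, but not at many levels at once. This leads to a two-sided estimate for arbitrary thresholds. For $\nu=0,1$ write
$$\gamma_\nu(j,h)=2^{jd}(1+h/d)^{d+\nu}e^{-h},\qquad\gamma_\nu(j,\infty)=0,$$
and let $a\approx b$ mean $C^{-d}b\le a\le C^db$.

**Theorem 2.** *For any numbers $h_j,h_{ij}\in[0,\infty]$ $(i\ge0,\ j\ge1)$,*
$$\sup P\Big(\bigcup_jE_j(n,h_j)\Big)\approx\min\Big\{1,\ \sup_j\gamma_0(j,h_j)\Big\},\tag{4}$$
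$$\sup P\Big(\bigcup_{i,j}E_j^*(2^in,h_{ij})\Big)\approx\min\Big\{1,\ \sup_j\sum_i\gamma_1(j,h_{ij})\Big\}.\tag{5}$$
*The suprema on the left are over all $n\ge1$ and all $(\Omega,\mu,\mathcal A)$ as above.*

Zhao's problem is a special case. Let $D_n=\sup_{A\in\mathcal A}|\mu_n(A)-\mu(A)|$ and suppose $\sup_A\mu(A)\le\delta\le1/2$. We show in Section 5 that, for every $n$ and $\varepsilon>0$,
$$P\{D_n>\varepsilon\}\le\Big(\frac{C(1+b/d)}{\delta}\Big)^de^{-b},\qquad b=\frac{n\varepsilon^2}{2\delta+2\varepsilon/3}.\tag{6}$$

We do not evaluate $C$. The lower bounds in Theorem 2 are obtained as $n\to\infty$, and we do not claim sharpness at each individual $n$.

## 2. HISTORICAL NOTES

The inequality of Vapnik and Chervonenkis (1971) does not use the smallness of the sets. Devroye and Wagner (1980) gave a version that does. By iterating it, Zhao (1985) proved that for a class of index $s=d+1$ with $\sup_A\mu(A)\le\delta\le1/8$,
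$$P\{D_n>\varepsilon\}\le5(2n)^se^{-n\varepsilon^2/(91\delta+4\varepsilon)}+7(2n)^se^{-\delta n/68}+2^{2+s}n^{1+2s}e^{-\delta n/8},\tag{7}$$
whenever $n\ge\max(12\delta/\varepsilon^2,\,68(1+s)(\log2)/\delta)$. In (6) the exponent is Bernstein's exponent for a single set. The last two terms of (7) and the condition on $n$ are gone, and $n$ enters only through $b$.

Much has been proved since. Talagrand (1994), combined with the packing bound of Haussler (1995), gives
$$P\{\sqrt nD_n\ge M\}\le CM^{-1}(CM^2/d)^de^{-2M^2}\qquad(M^2\ge d).$$
This is the closest predecessor of (2). It is sharp for probabilities near $1/2$, and for bounded $j$ our (2) is an estimate of the same kind. For small sets, the correct order of the deviation follows from Li, Long and Srinivasan (2001), or from Bousquet (2002) with Giné and Koltchinskii (2006). Lhaut, Sabourin and Segers (2022) give explicit constants.

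There are two established ways to treat all levels of a general V-C class together. The first is through relative deviations. Improving on Anthony and Shawe-Taylor (1993), Portier (2026) proved
$$P\{\mu(A)-\mu_n(A)>t\sqrt{\mu(A)/n}\text{ for some }A\}\le\tfrac32\,m^{\mathcal A}(2n)\,e^{-t^2/4},$$
where $m^{\mathcal A}$ is the growth function. The exponent is half of that for one set, and the prefactor grows with $n$.

The second is to add up bounds over the levels, as in Alexander (1987) and Giné and Koltchinskii (2006). Even with the best possible worst-case bound at each level, this gives $\sum_j$ where (4) has $\sup_j$. At the critical thresholds $h_j=dj\log2+d\log j+t$ the sum diverges for every $t$, whereas the supremum tends to zero as $t\to\infty$.

For special families such as intervals and half-lines, level-dependent corrections were developed by Dümbgen and Spokoiny (2001) and Dümbgen and Wellner (2023). Howard and Ramdas (2022) give bands for distribution functions that are uniform in $n$. The use of exact significance levels goes back to Berk and Jones (1979).

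Our proof borrows several ideas. We use the one-inclusion graph of Haussler, Littlestone and Warmuth (1994), which Haussler (1995) and Kupavskii and Zhivotovskiy (2020) applied to packing. Lemma 4 is a data-processing bound for the sum of Shtarkov (1987); see Issa, Wagner and Kamath (2020). Chaining roots of likelihoods comes from Ibragimov and Has'minskii (1981). The monotonicity in Lemma 6 has a Gaussian counterpart in Chernozhukov, Chetverikov and Kato (2015), and Lemma 8 serves an argument of Ottaviani's type. The step that replaces the sum by a maximum is Lemma 7, which to our knowledge is new.

## 3. PROOF OF THEOREM 1

Let auxiliary i.i.d. points with law $\mu$ arrive at the times of a Poisson process of rate one, and let $Y_T$ consist of those present at time $T$. For a class $\mathcal B$, let $\Delta^{\mathcal B}(Y_T)$ be the number of its traces on $Y_T$, and set
$$F_{\mathcal B}(T)=E\Delta^{\mathcal B}(Y_T).$$
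The subscript is dropped when the class is clear.

By monotone convergence it is enough to prove Lemmas 6 and 7 for finite classes. In Lemmas 3–7 we therefore take the classes to be finite, and $\Omega$ to consist of finitely many atoms of positive mass. Here $\mathcal B$ is any such class of V-C dimension at most $d$. A *configuration* $\omega$ is a finite multiset in $\Omega$, regarded as a counting measure.

We use two results of Haussler, Littlestone and Warmuth (1994).

- A set $V\subset\{0,1\}^m$ of V-C dimension at most $d$ spans at most $d|V|$ edges of the cube.
- There is a rule which, from $m$ i.i.d. points and the trace on them of any $A\in\mathcal B$, produces a set $\pi$ with $E\mu(A\triangle\pi)\le d/(m+1)$.

**Lemma 3.** (i) *$F(T)/T^d$ is nonincreasing.*

(ii) *$\|\Delta^{\mathcal B}(Y_T)\|_2\le(5T/d)^d$ for $T\ge d$.*

(iii) *There are sets $\pi_T(A)$, determined by $Y_T$ and the trace of $A$ on it, such that $E\mu(A\triangle\pi_T(A))\le d/T$ for each $A\in\mathcal B$.*

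*Proof.* Let $M=|Y_T|$, and let $f_m$ be the expected number of traces on $m$ i.i.d. points. The number of edges in a given direction equals the number of traces lost when that point is deleted. Hence $m(f_m-f_{m-1})\le df_m$, and
$$TF'(T)=E[M(f_M-f_{M-1})]\le dF(T).$$
This is (i). With $u=d/T$, Sauer's lemma gives $\Delta\le u^{-d}(1+u)^M$. Thus $E\Delta^2\le u^{-2d}e^{3d}$, which gives (ii). Part (iii) follows from $E(M+1)^{-1}\le1/T$. ∎

**Lemma 4.** *Let $\lambda_s:\Omega\to[0,T]$ be finitely many functions, and let $P_s$ be the law of the Poisson process with intensity $\lambda_s\mu$. Then $\sum_\omega\max_sP_s(\omega)$ is at most the expected number of distinct restrictions of the $\lambda_s$ to $Y_T$.*

*Proof.* Mark the points $y$ of $Y_T$ with independent uniform variables on $[0,T]$. Keeping those whose mark is at most $\lambda_s(y)$ produces a configuration $\omega_s$ with law $P_s$. So $\max_sP_s(\omega)\le P\{\omega=\omega_s\text{ for some }s\}$. Sum over $\omega$, noting that equal restrictions produce equal configurations. ∎

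The next lemma reduces the size of the auxiliary sample from $n$ to $na^2$.

**Lemma 5.** *Let $0<a\le1/2$ and $T=na^2$. For $B\subset\Omega$, let $P_B$ be the Poisson law with intensity $n(1+a)\mu$ on $B$ and $n(1-a)\mu$ off $B$. If $R_A$ $(A\in\mathcal B)$ are disjoint sets of configurations, then*
$$\sum_{A\in\mathcal B}P_A(R_A)\le C^dF(T).$$

*Proof.* Put $q=4d$, and choose $L\ge1$ with $4^{-L}\le a<4^{1-L}$. For $0\le l\le L$ set
$$T_l=16^lT,\qquad r_l=2^{l+2}d/T_l=q8^{-l}/T,\qquad\pi_l=\pi_{T_l}(A).$$
Then $T_L\ge n$, and $F(T_l)\le2^{lq}F(T)$ by Lemma 3(i).

Call $A$ *good* if $\mu(A\triangle\pi_l)\le r_l$ for all $l\le L$. By Markov's inequality, each $A$ is good with probability at least $1/2$. Write $u_B=P_B^{1/q}$ and $\|u\|=(E\sum_\omega|u(\omega)|^q)^{1/q}$, where $E$ refers to the auxiliary points. With maxima taken over good $A$,
$$\sum_AP_A(R_A)\le2\,\|\max u_A\|^q.\tag{8}$$
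We estimate the terms of
$$u_A\le u_{\pi_0}+\sum_{l=1}^L(u_{\pi_l}-u_{\pi_{l-1}})_++(u_A-u_{\pi_L})_+.\tag{9}$$
There are at most $\Delta^{\mathcal B}(Y_T)$ sets $\pi_0$, so $\|\max u_{\pi_0}\|\le F(T)^{1/q}$.

Let $\theta=\log\frac{1+a}{1-a}\le3a$. For any sets $B,B'$,
$$\ell:=\log\frac{P_B(\omega)}{P_{B'}(\omega)}=\theta(\omega(B)-\omega(B'))-2an(\mu(B)-\mu(B')),$$
and $1-e^{-x}\le x$ gives
$$(u_B-u_{B'})_+\le u_B|\ell|/q.\tag{10}$$

First take $B=\pi_l$ and $B'=\pi_{l-1}$, so that $\mu(B\triangle B')\le9r_l$. Under $P_B$ the mean of $\ell$ is
$$n\mu(B\setminus B')[(1+a)\theta-2a]+n\mu(B'\setminus B)[2a-(1-a)\theta].$$
Both brackets are nonnegative, and their sum is $2a\theta\le6a^2$. The variance of $\omega(B)-\omega(B')$ is at most $14nr_l$. The moment form of Bernstein's inequality therefore gives
$$\|\ell\|_{L_q(P_B)}\le C\big(a^2nr_l+a\sqrt{qnr_l}+aq\big)\le Cq\,8^{-l/2}.$$
There are at most $\Delta^{\mathcal B}(Y_{T_l})$ pairs $(\pi_{l-1},\pi_l)$. By (10),
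$$\|\max(u_{\pi_l}-u_{\pi_{l-1}})_+\|\le C8^{-l/2}F(T_l)^{1/q}\le C2^{-l/2}F(T)^{1/q}.$$

Next take $B=A$ and $B'=\pi_L$. Put $D=A\triangle\pi_L$ and $s=2^{-L}$. Then $n\mu(D)\le q/s$ and $a\le4s^2$, so
$$|\ell|/q\le3a(\omega(D)/q+1/s)\le12s\,e^{s\omega(D)/q}.$$
Let $P_A'$ be obtained from $P_A$ by multiplying the intensity on $D$ by $e^s$. Since $(e^s-1)\cdot\frac32n\mu(D)\le3q$, we have $P_A(\omega)e^{s\omega(D)}\le e^{3q}P'_A(\omega)$.

The intensity of $P'_A$ is at most $3n$. Its values on an independent Poisson sample are determined by the trace of $A$ on that sample together with $Y_{T_L}$. Applying Lemma 4 conditionally on $Y_{T_L}$, we get
$$\|\max(u_A-u_{\pi_L})_+\|\le Cs\,F(T_L+3n)^{1/q}\le CF(T)^{1/q}.$$
By (9), $\|\max u_A\|\le CF(T)^{1/q}$, and (8) completes the proof. ∎

Write $N(A)=n\mu_n(A)$.

**Lemma 6.** *Suppose $\delta/2<\min(\mu(A),1-\mu(A))\le\delta$ for all $A\in\mathcal B$. Let $h\ge0$, and let the integers $k_A$ satisfy $P\{N(A)\ge k_A\}\le e^{-h}$. Then*
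$$P\{N(A)\ge k_A\text{ for some }A\in\mathcal B\}\le C^dF\big((h+d)/\delta\big)e^{-h}.$$

*Proof.* Order $\mathcal B$. Let $R_A$ be the set of configurations, of any size, for which $A$ is the first maximizer of $\omega(B)-k_B$ over $B\in\mathcal B$. Membership in $R_A$ is preserved by adding points inside $A$ and by deleting points outside $A$. Hence
$$g_A(m)=P\{\text{the sample lies in }R_A\mid N(A)=m\}$$
is nondecreasing in $m$.

For $t\ge1$ put $x=\sqrt{2n\delta t}+t$ and $m_A(t)=\min(n,\lfloor n\mu(A)+x\rfloor)$. Bernstein's inequality gives $P\{N(A)>m_A(t)\}\le e^{-t}$. We claim that
$$\sum_Ag_A(m_A(t))\le C^dF(t/\delta).\tag{11}$$

Let $a=2x/(n\delta)$. Define $P_A$ as in Lemma 5, with $(1-a)_+$ in place of $1-a$. Under $P_A$, the mean number of points inside $A$ is at least $m_A(t)$, and the mean number outside is at most $n-m_A(t)$. A Poisson variable with integer mean has that mean as a median. So with probability at least $1/4$ there are at least $m_A(t)$ points inside and at most $n-m_A(t)$ outside. By the monotonicity of $R_A$,
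$$g_A(m_A(t))\le4P_A(R_A).$$
If $a\le1/2$, then $t\le n\delta$ and $na^2\le24t/\delta$, and we apply Lemma 5. If $a>1/2$, then $n\delta\le128t$ and $n(1+a)\le162t/\delta$, and we apply Lemma 4. In both cases (11) follows from Lemma 3(i).

If some set reaches its threshold, then so does the maximizer. The probability to be bounded therefore equals
$$\sum_AE\big[g_A(N(A))\,1\{N(A)\ge k_A\}\big].$$
Split the range of $N(A)$ at the points $m_A(h+l)$, $l\ge1$. By (11) and Lemma 3(i), the sum is at most
$$\sum_{l\ge0}e^{-h-l}\sum_Ag_A(m_A(h+l+1))\le C^de^{-h}F\Big(\frac{h+d}\delta\Big)\sum_{l\ge0}e^{-l}\Big(1+\frac{l+1}d\Big)^d.$$
Finally, $(1+(l+1)/d)^d\le2^de^{(l+1)/2}$. ∎

By Lemma 3(ii), each term of the next series is at most $5^d$. We show that the whole series is hardly larger.

**Lemma 7.** *There is an absolute constant $K\ge1$ such that, with $T_j=Kdj2^j$,*
$$\sum_{j\ge1}v_j\le4\cdot5^d,\qquad\text{where }v_j=(d/T_j)^dF_{\mathcal A_j}(T_j).$$

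*Proof.* Let $\mathcal C_j=\mathcal A_j\cup\mathcal A_{j+3}\cup\mathcal A_{j+6}\cup\cdots$. Fix $j$, and put $T=T_j$ and $\eta=2^{-j-3}$. Members of $\mathcal C_{j+3}$ have measure at most $\eta$, and members of $\mathcal A_j$ have measure above $4\eta$.

Let $G_1$ be the event that some $A\in\mathcal C_{j+3}$ contains at least $2T\eta$ points of $Y_T$. For such an $A$, doubling the intensity on $A$ gives the likelihood ratio
$$2^{Y_T(A)}e^{-T\mu(A)}\ge e^{T\eta/3}.$$
Let $G_2$ be the event that some $A\in\mathcal A_j$ contains at most $2T\eta$ points. For such an $A$, halving the intensity on $A$ gives the likelihood ratio
$$2^{-Y_T(A)}e^{T\mu(A)/2}\ge e^{T\eta/3}.$$
By Lemmas 4 and 3(ii),
$$P(G_1\cup G_2)\le2(10T/d)^de^{-T\eta/3}=2\big(10Kj2^je^{-Kj/24}\big)^d\le4^{-j}$$
if $K$ is large enough.

Outside $G_1\cup G_2$, the classes $\mathcal A_j$ and $\mathcal C_{j+3}$ have no trace in common. The Cauchy–Schwarz inequality and Lemma 3(ii) yield
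$$F_{\mathcal A_j}(T_j)+F_{\mathcal C_{j+3}}(T_j)\le F_{\mathcal C_j}(T_j)+2^{-j}(5T_j/d)^d.$$
Put $V_j=(d/T_j)^dF_{\mathcal C_j}(T_j)\le5^d$. Lemma 3(i) gives $(d/T_j)^dF_{\mathcal C_{j+3}}(T_j)\ge V_{j+3}$. Consequently
$$v_j\le V_j-V_{j+3}+2^{-j}5^d,$$
and summing over $j$ proves the lemma. ∎

*Proof of (2).* Set $w_j=v_j/(4\cdot5^d)$. The event $\{p_n(A)\le e^{-h}\}$ is the union of an upper and a lower tail of $N(A)$, each of probability at most $e^{-h}$. Apply Lemma 6, with $\delta=2^{-j}$, to $\mathcal A_j$ and to the class of its complements. The number $T=K2^j(dj+h)$ is at least $T_j$ and at least $2^j(h+d)$. Hence
$$F_{\mathcal A_j}(2^j(h+d))\le F_{\mathcal A_j}(T)\le v_j(T/d)^d,$$
and (2) follows. ∎

To prove (3) we need a fact about a single set.

**Lemma 8.** *There are absolute constants $K_0,C_0\ge1$ with the following property. If $A\in\mathcal A$, $h\ge1$ and $n\le n'\le n+n/(K_0h)$, then on the event $\{p_n(A)\le e^{-h}\}$*
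$$P\{p_{n'}(A)\le C_0e^{-h}\mid X_1,\ldots,X_n\}\ge1/2.$$

*Proof.* We may assume $n'>n$, so that $n\ge K_0h$. Put $N=N(A)$ and $v=n\mu(A)$. Let $Z$ count the points $X_{n+1},\ldots,X_{n'}$ in $A$, and let $\lambda=EZ\le v/(K_0h)$.

Consider the largest tail $\{N\ge k\}$, or $\{N\le k\}$, of probability at most $e^{-h}$, and suppose it is nonempty. Bernstein's inequality gives $|k-v|\le C(\sqrt{vh}+h)$. Let $K_1$ be a large absolute constant.

*Case $v\ge K_1h$.* We treat the upper tail; the lower tail is handled in the same way. For $m=v+O(\sqrt{vh})$,
$$\frac{P\{N=m\}}{P\{N=m-1\}}=\frac{n-m+1}{n-v}\cdot\frac vm=\exp\big(O(\sqrt{h/v})\big).$$
Adding $\lceil\sqrt{v/h}\,\rceil$ consecutive terms gives $P\{N\ge k\}\ge c\sqrt{v/h}\,P\{N=k-1\}$. Thus
$$\theta:=\log\frac{P\{N\ge k-1\}}{P\{N\ge k\}}\le C\sqrt{h/v}\le1.$$
Binomial tails are log-concave, so $P\{N\ge k-y\}\le e^{-h+\theta y}$ for all real $y$. Therefore
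$$P\{N+Z\ge k+\lambda-2\sqrt\lambda\}\le e^{-h}Ee^{\theta(Z-\lambda+2\sqrt\lambda)}\le e^{-h+\lambda\theta^2+2\theta\sqrt\lambda}\le Ce^{-h}.$$
By Chebyshev's inequality, $Z\ge\lambda-2\sqrt\lambda$ with probability at least $3/4$. This settles the case.

*Case $v<K_1h$.* Now $k\le Ch$. Choose $K_0$ so large that $\lambda\le1/2$ and $k\le n/2$. For the lower tail, use $P\{Z=0\}\ge1/2$ and $P\{N+Z\le k\}\le e^{-h}$. For the upper tail, $N\ge k$ implies $N+Z\ge k$, and by exchangeability
$$P\{N+Z\ge k\}\le\frac{\binom{n'}k}{\binom nk}P\{N\ge k\}\le e^{2k(n'-n)/n}e^{-h}\le Ce^{-h}.\qquad∎$$

*Proof of (3).* Assume $\mathcal A_j$ is nonempty. Inequality (2) at $h=0$ reads $1\le w_j(C2^jj)^d$, which proves (3) for $h\le1+\log C_0$.

For larger $h$, cut $[n,2n)$ into $\lceil K_0h\rceil$ intervals of equal length. In one of them, with last integer $n'$, stop at the first $m$ for which $E_j(m,h)$ occurs, and select the first set that witnesses it. By Lemma 8, the probability of stopping is at most $2P(E_j(n',h-\log C_0))$. Apply (2), add over the intervals, and use $h\le2^d(j+h/d)$. This completes the proof of Theorem 1. ∎

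## 4. PROOF OF THEOREM 2

For the upper bounds we may assume that the right side of (4) or (5) is less than 1. Then every threshold $h$ used at level $j$ is at least $dj\log2$, so $j+h/d\le3(1+h/d)$. Add up (2) or (3), and use $\sum w_j\le1$.

For the lower bounds, fix $j$ and put $\delta=2^{-j}$. As $n\to\infty$, the standardized counts of the sets $A$ at the times $\lfloor un\rfloor$ converge in finite-dimensional distributions to standard normal variables $\xi(A,u)$. For $u\le u'$, the correlation of $\xi(A,u)$ and $\xi(B,u')$ is $\rho(A,B)\sqrt{u/u'}$, where $\rho(A,B)$ is the correlation of the two indicators.

Let $\bar\Phi$ be the normal tail function, and define
$$Q_0(\mathcal B,h)=P\{\bar\Phi(\xi(A,1))<e^{-h}\text{ for some }A\in\mathcal B\}.$$
Define $Q_1$ in the same way, allowing every rational $u\in[1,2)$. By the central limit theorem, applied to finite sets of pairs $(A,u)$, it is enough to bound such Gaussian probabilities from below.

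We use Nelson's (1973) inequality in the following form. If $G,G'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, $0\le\rho\le1$, and $0\le f,g\le1$, then
$$Ef(G)g(G')\le\big(Ef(G)\,Eg(G')\big)^{1/(1+\rho)}.\tag{12}$$

**Lemma 9.** *Let $h\ge4$, and let $\mathcal B$ be a finite class of sets with measures in $(\delta/2,\delta]$, divided into groups. Suppose that for each $A\in\mathcal B$*
$$\sum_{B\text{ in the group of }A}e^{-h\mu(A\triangle B)/(16\delta)}\le\Lambda,$$
*and that $e^{4h\mu(A\cap B)/\delta}\le\Lambda$ for $A,B$ in different groups. Then*
$$Q_\nu(\mathcal B,h)\ge c\Lambda^{-1}\min\{1,|\mathcal B|h^\nu e^{-h}\},\qquad\nu=0,1.$$

*Proof.* Let $\bar\Phi(x)=\alpha=e^{-h}$, so that $h\le x^2\le2h$. The covariance of the indicators of $A$ and $B$ is at most $\mu(A\cap B)\mu(A^c\cap B^c)$. Hence
$$\rho(A,B)\le\frac{\mu(A\cap B)}{\sqrt{\mu(A)\mu(B)}}\le\min\Big\{1-\frac{\mu(A\triangle B)}{2\delta},\ \frac{2\mu(A\cap B)}\delta\Big\}.$$
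Use the single time $u=1$ if $\nu=0$, and the times $1+l/\lceil h\rceil$, $0\le l<\lceil h\rceil$, if $\nu=1$. Let $Z$ count the pairs $(A,u)$ with $\xi(A,u)>x$.

Two of these variables, with correlation $r$, both exceed $x$ only if their sum exceeds $2x$. This has probability
$$\bar\Phi\big(x\sqrt{2/(1+r)}\big)\le\alpha e^{-h(1-r)/4}\le\alpha\,e^{-h\mu(A\triangle B)/(16\delta)}e^{-h|u-u'|/32}.$$
We use this bound within groups. Between groups the joint probability is at most $\alpha^2e^{2hr_+}\le\Lambda\alpha^2$, by (12) if $r\ge0$ and by Slepian's inequality if $r<0$. Thus $EZ^2\le C\Lambda EZ+\Lambda(EZ)^2$, and the lemma follows from $P\{Z>0\}\ge(EZ)^2/EZ^2$. ∎

**Lemma 10.** *For each $d$ and $j$ there are two countable classes $\mathcal B',\mathcal B''$, each on its own probability space, of V-C dimension at most $d$ and with all measures in $(\delta/2,\delta]$, such that*
$$Q_\nu(\mathcal B,h)\ge c^d\min\{1,\gamma_\nu(j,h)\},\qquad\nu=0,1.\tag{13}$$
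*Here $\mathcal B=\mathcal B'$ for all $h\ge32dj$, and $\mathcal B=\mathcal B''$ for all $h<32dj$.*

*Proof. The class $\mathcal B'$.* Divide $[0,1)$, with Lebesgue measure, into $d$ equal parts, and each part into $2^j$ equal intervals. A member of $\mathcal B'$ takes from each part an initial segment of one interval, of rational relative length in $(1/2,1]$. No two points of one part are shattered, so the dimension is at most $d$.

Given $h\ge32dj$, let $m=\lceil h/d\rceil$. Keep the $(2^jm)^d$ sets whose relative lengths have the form $(m+l)/(2m)$, $1\le l\le m$, and regard them as one group. The sum in Lemma 9 is at most
$$\Big(\sum_{l\in\mathbb Z}e^{-|l|/64}+2^jm\,e^{-h/(16d)}\Big)^d\le C^d.$$
This gives (13).

*The class $\mathcal B''$.* If $j$ is below an absolute constant, a single set gives $Q_\nu\ge e^{-h}\ge c^d$. So let $j$ be large. Since $Q_\nu$ decreases in $h$ and $\gamma_\nu(j,dj/2)\ge1$, we may also assume $h\ge dj/2$.

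Suppose first that $2dj\le2^j$. In the field $\mathbb F$ with $2^j$ elements choose $d$ disjoint ordered lists, each of $2j$ elements, and let $S$ be their union. Give $S\times\mathbb F$ the uniform measure. For a polynomial $f$ of degree less than $d$ and $l\in\{1,\ldots,j\}^d$, put
$$A_{f,l}=\{(z,f(z)):z\text{ is among the first }j+l_i\text{ elements of list }i,\text{ for some }i\}.$$
These $(2^jj)^d$ sets have measures in $(\delta/2,\delta]$.

Suppose $d+1$ points were shattered. They lie on the graph of one $f$, and two of them have first coordinates in the same list. Consider a member of the class that contains all the points other than the earlier of these two. It contains $d$ points of the graph, so its polynomial is $f$. It contains the later point, and therefore the earlier one as well. This contradiction shows that the dimension is at most $d$.

Group the sets by $f$. Within a group, $\mu(A\triangle B)=\delta|l-l'|_1/(2dj)$. Sets in different groups share fewer than $d$ points, so $\mu(A\cap B)\le\delta/(2j)$. By Lemma 9, every subclass $\mathcal B_0$ satisfies
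$$Q_\nu(\mathcal B_0,h)\ge c^d\min\{1,|\mathcal B_0|h^\nu e^{-h}\}\qquad(dj/2\le h\le100dj).\tag{14}$$
Taking the whole class gives (13).

Now suppose $2dj>2^j$, so that $d\ge j^2$ for large $j$. Carry out the last construction with dimension $j$ in place of $d$. Its sets have at most $j^2$ different measures, so some subclass $\mathcal B_0$ of at least $j^{-2}(2^jj)^j$ sets has constant measure. Take $k=\lfloor d/j\rfloor$ disjoint copies of the space, with equal masses. Let $\mathcal B''$ consist of the unions of one member of $\mathcal B_0$ from each copy. Its dimension is at most $kj\le d$. Comparing covariances shows that
$$\xi(A_1\cup\cdots\cup A_k,1)=k^{-1/2}\sum_i\xi_i(A_i,1)$$
in law as processes, with independent copies $\xi_i$.

Let $\bar\Phi(x)=e^{-h}$. We have $j^2/2\le h/k\le64j^2$ and $x^2\le2h$. The bound $\bar\Phi(y)\ge ce^{-y^2/2}/(1+y)$ then gives $\bar\Phi(x/\sqrt k)\ge e^{-h/k-j}$ for large $j$. Apply (14) to each copy, with $h/k+j$ in place of $h$, to get
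$$Q_1(\mathcal B'',h)\ge Q_0(\mathcal B'',h)\ge c^d\min\{1,(2^jj)^{kj}e^{-h}\}.$$
Since $(2^jj)^{d-kj}\le4^{j^2}\le4^d$ and $1+h/d\le33j$, with $j\le2^d$, this proves (13). ∎

Lemma 10 gives the lower bound in (4). For (5), fix $j$ and a finite set $I$ of indices with $h_{ij}<\infty$. At the cost of a factor 10 in $\sum_{i\in I}\gamma_1(j,h_{ij})$, we may assume that one class from Lemma 10 serves all $i\in I$, and that all $i\in I$ are congruent modulo 5.

By scale invariance, the Gaussian crossing event for $u\in[2^i,2^{i+1})$ contains an event $G_i$, involving finitely many pairs $(A,u)$, with
$$P_i:=P(G_i)\ge c^d\min\{1,\gamma_1(j,h_{ij})\}.$$
The variables involved are linear functions of $W(u)/\sqrt u$, for a finite-dimensional standard Brownian motion $W$. For two distinct blocks, condition on $W$ at the end of the earlier one and at the start of the later one. The Markov property and (12) give
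$$P(G_i\cap G_{i'})\le(P_iP_{i'})^{1-\rho},\qquad\rho=2^{-(|i-i'|-1)/2}\le1/4.$$
If $P_{i'}\le P_i$, the right side is at most
$$P_iP_{i'}^{1-2\rho}\le P_i\big(eP_{i'}+e^{-1/(4\rho)}\big),$$
as one sees by comparing $P_{i'}$ with $e^{-1/(2\rho)}$. So the number $Z$ of events $G_i$ that occur satisfies $EZ^2\le C\,EZ+e(EZ)^2$. Hence $P(\bigcup G_i)\ge c\min\{1,\sum P_i\}$. Taking the supremum over $I$ and $j$ completes the proof of Theorem 2. ∎

## 5. APPLICATIONS

The assumptions of Section 1 remain in force. We first obtain simultaneous bounds for all sets of the class.

**Theorem 11.** *Let $t\ge0$ and $L=t+d\log(1/\mu(A))$.*

(i) *For each $n$, with probability at least $1-e^{-t}$, all $A\in\mathcal A$ satisfy*
$$\log(1/p_n(A))<L+d\log(1+L/d)+Cd.$$

(ii) *Let $a_i>0$ with $\sum_{i\ge0}a_i\le1$, and put $L'=L+\log(1/a_{\lfloor\log_2n\rfloor})$. With probability at least $1-e^{-t}$, all $n\ge1$ and $A\in\mathcal A$ satisfy*
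$$\log(1/p_n(A))<L'+(d+1)\log(1+L'/d)+Cd.$$

(iii) *Fix $d$ and numbers $\psi_j\ge0$. The worst-case probability of $\bigcup_jE_j(n,\psi_j+t)$ tends to zero as $t\to\infty$ if and only if $\psi_j-dj\log2-d\log j$ is bounded below.*

By (1), parts (i) and (ii) give deviation bounds with leading constant $\sqrt2$. By (iii), the correction $d\log(1/\mu(A))+d\log\log(1/\mu(A))$ is optimal in every dimension, up to an additive constant depending on $d$.

*Proof.* Put $L_j=t+dj\log2$, which is at most $L$ on $\mathcal A_j$. Take $h_j=L_j+d\log(1+L_j/d)+C'd$. Then $1+h_j/d\le(2+C')(1+L_j/d)$, so
$$\gamma_0(j,h_j)\le e^{-t}\big((2+C')e^{-C'}\big)^d.$$
For large $C'$, (i) follows from (4). Part (ii) follows in the same way from the upper bound in (5), with $n=1$.

If the condition in (iii) holds, then $\sup_j\gamma_0(j,\psi_j+t)=O(t^de^{-t})$, and (4) applies. Conversely, suppose the probability tends to zero. By (4) there is a $t$ with $\gamma_0(j,\psi_j+t)\le1$ for all $j$. This gives first $\psi_j+t\ge dj\log2$, and then $\psi_j+t\ge dj\log2+d\log(1+j\log2)$. ∎

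*Proof of (6).* For $b\le6d$ the bound is trivial when $C$ is large, so let $b>6d$. If $\mu(A)\le u\le\delta$ and $|\mu_n(A)-\mu(A)|>\varepsilon$, then Bennett's inequality gives $p_n(A)\le e^{-H(u)}$, where
$$H(u)=n[(u+\varepsilon)\log(1+\varepsilon/u)-\varepsilon].$$
We have $H(\delta)\ge b$ and
$$-uH'(u)=n[\varepsilon-u\log(1+\varepsilon/u)]\ge\frac{n\varepsilon^2}{2(u+\varepsilon)}\ge\frac b3\ge2d.$$
Hence $H(u)\ge b+2d\log(\delta/u)$.

For each nonempty level put $y_j=\log(\delta/\min(\delta,2^{-j}))$ and $h_j=b+2dy_j$. For the other levels put $h_j=\infty$. Then $\{D_n>\varepsilon\}\subset\bigcup_jE_j(n,h_j)$, and on the nonempty levels
$$\gamma_0(j,h_j)\le\delta^{-d}(1+b/d)^de^{-b}\big((1+2y_j)e^{-y_j}\big)^d.$$
The last factor is at most $2^d$, so (4) gives (6). ∎

The summability of the weights also sharpens almost sure results. We illustrate this with the largest set missed by the sample,
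$$M_n=\sup\{\mu(A):A\in\mathcal A,\ \mu_n(A)=0\},\qquad\sup\emptyset=0.$$

**Theorem 12.** *With probability one, $nM_n-d\log n-\log\log n\to-\infty$.*

*Proof.* Fix a real $y$, and put $s_i=di\log2+\log i-y$. We consider only large $i$, and constants may now depend on $d$ and $y$.

Suppose $nM_n>s_i$ for some $n\in[2^i,2^{i+1})$. Then some $A$, in some level $j$, contains no observation and has $n\mu(A)>s_i$. For this set, $p_n(A)\le e^{-n\mu(A)}$. With $z=2^{i-j}$ we have $z/2<n\mu(A)<2z$. Hence $r:=z/s_i>1/2$, and $E_j^*(2^i,h)$ occurs with $h=\max(s_i,z/2)$.

Here $h\le2z$ and $j\le i\le4z$. By (3), the probability of this event is at most
$$Cw_j2^{jd}z^{d+1}e^{-h}\le Cw_j\frac zi\,e^{s_i-h}\le Cw_j\,r\,e^{-(r/2-1)_+}.$$
For fixed $j$, the ratio $r$ grows by a factor of at least $3/2$ with each step in $i$. So the sum over $i$ is at most $Cw_j$, and the sum over all $(i,j)$ is finite. The Borel–Cantelli lemma, applied for $y=1,2,\ldots$, completes the proof. ∎

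## REFERENCES

[1] Alexander, K.S. (1987). Rates of growth and sample moduli for weighted empirical processes indexed by sets. *Probab. Theory Related Fields*, 75, 379–423.

[2] Anthony, M. and Shawe-Taylor, J. (1993). A result of Vapnik with applications. *Discrete Appl. Math.*, 47, 207–217.

[3] Berk, R.H. and Jones, D.H. (1979). Goodness-of-fit test statistics that dominate the Kolmogorov statistics. *Z. Wahrsch. Verw. Gebiete*, 47, 47–59.

[4] Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 334, 495–500.

[5] Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields*, 162, 47–70.

[6] Devroye, L. and Wagner, T.J. (1980). The strong uniform consistency of kernel density estimates. *Multivariate Analysis V*, North-Holland, 59–77.

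[7] Dümbgen, L. and Spokoiny, V.G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.*, 29, 124–152.

[8] Dümbgen, L. and Wellner, J.A. (2023). A new approach to tests and confidence bands for distribution functions. *Ann. Statist.*, 51, 260–289.

[9] Giné, E. and Koltchinskii, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.*, 34, 1143–1216.

[10] Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69, 217–232.

[11] Haussler, D., Littlestone, N. and Warmuth, M.K. (1994). Predicting {0,1}-functions on randomly drawn points. *Inform. and Comput.*, 115, 248–292.

[12] Howard, S.R. and Ramdas, A. (2022). Sequential estimation of quantiles with applications to A/B testing and best-arm identification. *Bernoulli*, 28, 1704–1728.

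[13] Ibragimov, I.A. and Has'minskii, R.Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

[14] Issa, I., Wagner, A.B. and Kamath, S. (2020). An operational approach to information leakage. *IEEE Trans. Inform. Theory*, 66, 1625–1657.

[15] Kupavskii, A. and Zhivotovskiy, N. (2020). When are epsilon-nets small? *J. Comput. System Sci.*, 110, 22–36.

[16] Lhaut, S., Sabourin, A. and Segers, J. (2022). Uniform concentration bounds for frequencies of rare events. *Statist. Probab. Lett.*, 189.

[17] Li, Y., Long, P.M. and Srinivasan, A. (2001). Improved bounds on the sample complexity of learning. *J. Comput. System Sci.*, 62, 516–527.

[18] Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.*, 12, 211–227.

[19] Portier, F. (2026). A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719.

[20] Shtarkov, Yu.M. (1987). Universal sequential coding of single messages. *Problems Inform. Transmission*, 23, 175–186.

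[21] Talagrand, M. (1994). Sharper bounds for Gaussian and empirical processes. *Ann. Probab.*, 22, 28–76.

[22] Vapnik, V.N. and Chervonenkis, A.Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16, 264–280.

[23] Zhao, L.C. (1985). An inequality concerning the deviation between theoretical and empirical distributions. Technical Report 85-30, Center for Multivariate Analysis, University of Pittsburgh.
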